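# A Short Proof of the Regret Bound for Evolving Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolving influence maximization selects seed users repeatedly in a growing network whose edge weights are unknown and drift over time. Wu et al. designed the bandit framework $\mathbb{EIM}$ for this task and bounded its regret over $R$ trials by $O(\sqrt{|E|\ln(R+1)R})$, where $E$ is the final edge set. We give a short proof of this bound. One telescoping sum replaces their case analysis over the trials in which an edge is not observed. The same sum controls the probability that a confidence interval fails. Combined with a known coupling of cascades, it proves the bound for the same algorithm and exploration parameter, with no loss in the explicit constants, and on arbitrary directed networks rather than forests.

## I. Introduction

Influence Maximization (IM) asks for $K$ seed users from whom a cascade reaches as many users as possible [2]. In a real network, users and edges keep arriving and the strength of each edge changes. The framework $\mathbb{EIM}$ of Wu et al. [1] models each edge weight as a Gaussian random walk whose $j$-th step has variance of order $j^{-k}$. It tracks the weight with a Kalman filter and selects seeds under Upper Confidence Bounds (UCB).

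Their main theorem [1, Theorem 2] says that the regret is sublinear. Its proof gives the rate $\sqrt{|E|\ln(R+1)R}$ for $k>2$, and $\sqrt{|E|}\,R^{1-k/4}$ for $0<k<2$. Both rates carry a factor $cC/\beta$, made of the UCB parameter, a network parameter and the approximation ratio of seed selection.

A proof has to meet three challenges.

(1) *Edges are observed at irregular times.* The analysis in [1] treats an edge that is always observed, then one missed trial, then several. It uses nested inductions and three auxiliary lemmas.

(2) *The Kalman gains depend on earlier feedback.* The estimation error is therefore a sum with random coefficients. In [1], its tail bound is inferred directly from the sub-Gaussianity of a single observation, which leaves this dependence untreated.

(3) *Influence can travel along many paths.* The analysis in [1] models the network as a forest.

**We resolve each challenge with one short lemma.**

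(1) We multiply the filter's variance by a power of the number of observations so far. The changes of this product telescope, and missed trials contribute zero (Lemma 1).

(2) An exponential of the normalized error grows in expectation by an amount that Lemma 1 already bounds (Lemma 2).

(3) The coupling of Li et al. [6] compares cascades on any directed graph (Lemma 3).

All three lemmas are proved in full. Beyond elementary inequalities, the only external fact we use is Hoeffding's lemma.

## II. Related Works

### A. Static Influence Maximization Problem

Kempe et al. [2] formulated IM under the Independent Cascade (IC) model, and Tang et al. [3] gave a near-linear-time approximation algorithm. For unknown but fixed weights, Wen et al. [4] and Wang and Chen [5] bounded the regret by charging the error on each edge in proportion to its triggering probability. Li et al. [6, Appendix E] shortened the proof of that inequality by a coupling.

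Our Lemma 3 is the inequality of [4] with the proof of [6]. The parameter $C$ and the outer argument by optimism and Cauchy–Schwarz come from [4] and are also used in [1]. These works do not cover drifting weights.

### B. Dynamic Influence Maximization Problem

Chen et al. [7] studied non-stationary semi-bandits with triggered arms, using different algorithms. For Gaussian process bandits, Srinivas et al. [8] bounded sums of posterior variances by the information gain, and Bogunovic et al. [9] extended this approach to time-varying rewards. We borrow that quantity from them. Their Gaussian posterior calculations do not apply directly here, because the feedback is binary. Bounding tails through the drift of an exponential is a classical method; see Hajek [10].

The closest work is [1], which contains the only earlier proof of this regret bound that we know. Our contribution is the pair of arguments in Lemmas 1 and 2.

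## III. Evolving Influence Maximization

### A. Problem Formulation

Fix directed graphs $G^1\subseteq\dots\subseteq G^{R+1}$ with $G^r=(V^r,E^r)$. Trial $r$ selects a seed set $S^r\subseteq V^r$ of size $K$, and influence spreads over $G^{r+1}$. Write
$$V=V^{R+1},\qquad E=E^{R+1},\qquad M=\sum_{r=1}^R|E^{r+1}|\ge1 .$$

A subscript $e,r$ refers to edge $e$ in trial $r$. When one edge is fixed, we number the trials in which it is present by $j=1,\dots,J$, where $J\le R$, and use the single subscript $j$.

**Definition 1** (Evolving weights). Let $k>0$, $\bar w_0\in[0,1]$ and $0<\Sigma_0\le1$. The weight of each edge follows
$$w_1\sim\mathcal N(\bar w_0,\Sigma_0),\qquad w_{j+1}=w_j+v_j,\qquad v_j\sim\mathcal N(0,q_j),\qquad q_j=\Sigma_0j^{-k}.$$
All initial values and increments are independent. The activation probability $p_j$ is the point of $[0,1]$ nearest to $w_j$.

**Definition 2** (IC model). In each trial, every edge draws an independent uniform variable $u_{e,r}\in[0,1]$. The edge is *live* if $u_{e,r}\le p_{e,r}$, and $z_{e,r}$ is the indicator of this event. A node is *influenced* if it is reachable from the seeds along live edges. An edge is *triggered* if its tail is influenced, and $o_{e,r}$ is the indicator of this event. The learner sees $z_{e,r}$ for the triggered edges.

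Let $I_r(S,p)$ be the expected number of nodes of $G^{r+1}$ influenced by $S$ under activation probabilities $p$. A simple path to the tail of $e$ does not use $e$. Hence
$$o_{e,r}\ \text{does not depend on}\ u_{e,r}.\tag{1}$$

### B. Overview of $\mathbb{EIM}$

**Influence learning.** For each edge, the filter starts from $m_1=\bar w_0$ and $\Sigma_1=\Sigma_0$. It updates by
$$g_j=\frac{o_j\Sigma_j}{1+\Sigma_j},\qquad m_{j+1}=(1-g_j)m_j+g_jz_j,\qquad \Sigma_{j+1}=(1-g_j)\Sigma_j+q_j.\tag{2}$$
In particular, $m_j\in[0,1]$. The UCB estimate is $U_j=\min\{1,\,m_j+c\sqrt{\Sigma_j}\}$.

**Seed selection.** The seeds are returned by a routine that uses fresh randomness and has approximation ratio $\beta\in(0,1]$. That is, given the past,
$$\mathbb E\big[I_r(S^r,U_r)\big]\ge\beta\max_S I_r(S,U_r).\tag{3}$$

**Remark.** Condition (3) is also the premise of the regret analysis in [1] (Definition 5 and Step 1 of the proof). There the routine is Evo-IMM, and its guarantee on the predicted network is taken to hold on $G^{r+1}$. Neither analysis charges regret for errors in predicting the topology. The truncations to $[0,1]$, which [1] leaves implicit, are needed for the IC model to be defined. Our proof accounts for them.

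## IV. Learning Evolving Influences

Fix an edge. Define the *information gain* of its $j$-th trial as
$$\gamma_j=o_j\ln(1+\Sigma_j)=-\ln(1-g_j),$$
and set
$$\kappa=\min\{k/2,\,1\},\qquad H=\sum_{n=1}^Rn^{-\kappa},\qquad \Lambda=2H+3 .$$

**Lemma 1.** *For every triggering sequence $o_1,\dots,o_J$, we have $\sum_{j=1}^J\gamma_j\le\Lambda$.*

The proof, given in Appendix A, is a telescoping sum. Since the bound holds for every sequence, it does not matter how the triggering depends on the feedback. This lets us reuse it to bound the estimation error.

**Lemma 2.** *For every $j\le J$ and $c>0$,*
$$\Pr\big(|m_j-p_j|>c\sqrt{\Sigma_j}\big)\le3\Lambda e^{-c^2/4}.$$

The proof is given in Appendix B.

## V. Performance Analysis of $\mathbb{EIM}$

**Definition 3** (Scaled regret). The regret over $R$ trials is
$$B=\sum_{r=1}^R\Big(\max_SI_r(S,p_r)-\frac1\beta I_r(S^r,p_r)\Big).$$

Call an edge *relevant* to a node $v\notin S$ if it lies on a simple path in $G^{r+1}$ from $S$ to $v$ that meets $S$ only at its start. Let $N_{e,r}(S)$ be the number of nodes to which $e$ is relevant. Let $P_{e,r}(S)$ be the probability that $S$ triggers $e$ under $p_r$.

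**Lemma 3** ([4], [6]). *If $p_r\le p'\le1$ coordinatewise, then*
$$0\le I_r(S,p')-I_r(S,p_r)\le\sum_{e\in E^{r+1}}N_{e,r}(S)\,P_{e,r}(S)\,(p'_e-p_{e,r}).$$

The proof is given in Appendix C.

Let $w$ denote the weights of all edges in all trials, and put
$$C(w)=\max_{r,S}\Big(\sum_{e\in E^{r+1}}N_{e,r}(S)^2P_{e,r}(S)\Big)^{1/2},\qquad C=\mathbb E\,C(w).$$
This is the network parameter of [1], stated for general graphs as in [4]. We take its mean because the weights are random.

**Theorem 1.** *Let $k>0$ and $c\ge c_0:=2\sqrt{\ln(2M|V|)}$, the value used in [1]. Then*
$$\mathbb E(B)\le\frac C\beta\sqrt{(4c^2+1)\,|E|\,R\,\Lambda}+\frac32\Lambda.\tag{4}$$
*In particular, with absolute implied constants,*
$$\mathbb E(B)\le\begin{cases}O\Big(\dfrac{cC}\beta\sqrt{|E|\ln(R+1)R}\Big),&k\ge2,\\[3mm] O\Big(\dfrac{cC}\beta\sqrt{\dfrac{|E|}{2-k}}\;R^{1-k/4}\Big),&0<k<2.\end{cases}$$

*Proof.* There are four steps.

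**1. Splitting the regret.** Let $\mathcal F_r$ be the event that $|m_{e,r}-p_{e,r}|\le c\sqrt{\Sigma_{e,r}}$ for all $e\in E^{r+1}$. It is determined by $w$ and the trials before $r$. On $\mathcal F_r$ we have $p_r\le U_r$, so $\max_SI_r(S,p_r)\le\max_SI_r(S,U_r)$ by Lemma 3. Off $\mathcal F_r$, the trial costs at most $|V|$. By (3),
$$\mathbb E(B)\le\underbrace{\frac1\beta\sum_r\mathbb E\Big[\mathbf 1_{\mathcal F_r}\big(I_r(S^r,U_r)-I_r(S^r,p_r)\big)\Big]}_{L_1}+\underbrace{|V|\sum_r\Pr(\overline{\mathcal F}_r)}_{L_2}.$$

**2. Bounding $L_1$.** A minimum is at most any weighted average. So on $\mathcal F_r$, with $x=\Sigma_{e,r}$,
$$(U_{e,r}-p_{e,r})^2\le\min\{1,4c^2x\}\le\frac{x}{1+x}\cdot1+\frac1{1+x}\cdot4c^2x\le(4c^2+1)\ln(1+x).$$
Given $w$, the earlier trials and $S^r$, the mean of $o_{e,r}$ is $P_{e,r}(S^r)$. Lemma 3 therefore gives
$$L_1\le\frac{\sqrt{4c^2+1}}\beta\;\mathbb E\sum_{r,e}o_{e,r}N_{e,r}(S^r)\sqrt{\gamma_{e,r}}.\tag{5}$$
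Apply Cauchy–Schwarz conditionally on $w$. We have $\mathbb E\big[\sum_{r,e}o_{e,r}N_{e,r}(S^r)^2\mid w\big]\le R\,C(w)^2$, and Lemma 1 gives $\sum_{r,e}\gamma_{e,r}\le|E|\Lambda$. Averaging over $w$ shows that the expectation in (5) is at most $C\sqrt{|E|R\Lambda}$.

**3. Bounding $L_2$.** There are $M$ pairs $(e,r)$. By Lemma 2 and the choice of $c$,
$$L_2\le3\Lambda M|V|e^{-c^2/4}\le\tfrac32\Lambda.$$

**4. Conclusion.** Adding the two bounds proves (4).

If no seed set in any trial has an edge leaving it, every spread equals $K$ and $B\le0$. Otherwise $C\ge1$. Since $\Lambda\le5H$ and $H\le R$, the right side of (4) is then $O\big(\frac{cC}\beta\sqrt{|E|RH}\big)$. Finally,
$$H\le1+\ln R\quad(k\ge2),\qquad H\le\frac2{2-k}R^{1-k/2}\quad(0<k<2).\tag{6}$$
This gives both rates. ∎

The next corollary is not needed for Theorem 1. It shows that the shorter argument loses nothing against [1].

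**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) $\mathbb E(B)\le\dfrac{2cC}\beta\sqrt{3|E|RH}$.*

*(b) If $k\ge2$, then $\mathbb E(B)\le\dfrac{13\sqrt{4c^2+1}}\beta|V||E|\sqrt R+\dfrac32\Lambda$.*

The proof is given in Appendix D. By (6), part (a) yields both explicit bounds at the end of the proof in [1], without their additive $1$. Part (b) addresses the fact that $c_0$, which [1] absorbs into the $O$-notation, itself grows with $R$. Even when $c=c_0$ is counted, the regret is $O(\sqrt{R\ln(R+1)})$, with a factor depending only on $\beta$ and the network size.

## VI. Conclusion

The regret of $\mathbb{EIM}$ is governed by the total information gain of an edge. One telescoping sum bounds this quantity for every triggering sequence. That bound controls both the widths of the confidence intervals and their failure probability, and the regret bound of [1] follows on every growing directed network.

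## References

[1] X. Wu, L. Fu, Z. Zhang, J. Meng, X. Wang, and G. Chen. Evolving influence maximization in evolving networks. arXiv:1804.00802, 2018.

[2] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[3] Y. Tang, Y. Shi, and X. Xiao. Influence maximization in near-linear time: A martingale approach. *SIGMOD*, 2015.

[4] Z. Wen, B. Kveton, M. Valko, and S. Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. *NIPS*, 2017. arXiv:1605.06593.

[5] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NIPS*, 2017. arXiv:1703.01610.

[6] S. Li, F. Kong, K. Tang, Q. Li, and W. Chen. Online influence maximization under linear threshold model. *NeurIPS*, 2020. arXiv:2011.06378.

[7] W. Chen, L. Wang, H. Zhao, and K. Zheng. Combinatorial semi-bandit in the non-stationary environment. arXiv:2002.03580, 2020.

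[8] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[9] I. Bogunovic, J. Scarlett, and V. Cevher. Time-varying Gaussian process bandit optimization. *AISTATS*, 2016. arXiv:1601.06650.

[10] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

## Appendix A. Proof for Lemma 1

Let $n_j=1+o_1+\dots+o_{j-1}\le j$. For an exponent $a>0$, put $h_j=n_j^a$ and
$$d_j=h_j\Sigma_j-h_{j+1}(\Sigma_{j+1}-q_j).$$
Since $\Sigma_{J+1}\ge q_J$ and $\Sigma_0\le1$, telescoping gives
$$\sum_{j=1}^Jd_j\le1+\sum_{j=1}^{R-1}(j+1)^aj^{-k}.\tag{7}$$

If $o_j=0$, then $d_j=\gamma_j=0$. If $o_j=1$, then $\Sigma_j=e^{\gamma_j}-1$ and $\Sigma_{j+1}-q_j=1-e^{-\gamma_j}$, so
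$$d_j=h_j\big(e^{\gamma_j}+e^{-\gamma_j}-2\big)-(h_{j+1}-h_j)\big(1-e^{-\gamma_j}\big)\ge h_j\gamma_j^2-(h_{j+1}-h_j)\gamma_j.\tag{8}$$

Take $a=\kappa\le1$. Then $h_{j+1}-h_j\le1$, so in a triggered trial
$$d_j\ge h_j\gamma_j^2-\gamma_j\ge\gamma_j-1/h_j,$$
where the last step is $(h_j\gamma_j-1)^2\ge0$. Along the triggered trials $n_j$ takes the values $1,2,\dots$, so the terms $1/h_j$ sum to at most $H$.

In the sum on the right of (7), the term $j=1$ is at most $2$. Each later term is at most $\big((j+1)/j^2\big)^\kappa\le(j-1)^{-\kappa}$. Thus $\sum_jd_j\le3+H$, and $\sum_j\gamma_j\le2H+3$. ∎

## Appendix B. Proof for Lemma 2

Put $y_j=\min\{w_j,1\}$ and
$$X_j=\frac{y_j-m_j}{\sqrt{\Sigma_j}},\qquad Z_j=e^{\lambda X_j-\lambda^2}\ \text{ with }\lambda=\frac c2,\qquad \rho_j=(1-g_j)\sqrt{\frac{\Sigma_j}{\Sigma_{j+1}}}.$$
We have $y_j\le p_j$ and $y_{j+1}\le y_j+\mathbf 1\{w_j<1\}v_j$. So (2) gives
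$$X_{j+1}\le\rho_jX_j+\frac{g_j(p_j-z_j)+\mathbf 1\{w_j<1\}v_j}{\sqrt{\Sigma_{j+1}}}.$$
The variance update can be written as $\Sigma_{j+1}=(1-g_j)^2\Sigma_j+g_j^2+q_j$. Hence $0<\rho_j\le1$ and $(g_j^2+q_j)/\Sigma_{j+1}=1-\rho_j^2$.

Let $\mathbb E_j$ denote expectation given all weights, seeds and uniform variables up to and including the edge's $j$-th trial, except its own variable $u_j$. By (1), this conditioning fixes $g_j$, $\Sigma_{j+1}$ and $\rho_j$, as well as $w_j$ and $X_j$. The variables $z_j\sim\mathrm{Bernoulli}(p_j)$ and $v_j\sim\mathcal N(0,q_j)$ remain independent.

Hoeffding's lemma [11] states that a centered variable $\xi$ with values in an interval of length $1$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2/8}$ for all real $t$. Applying it to $p_j-z_j$, and using $(1-\rho_j^2)/2\le1-\rho_j$, we obtain
$$\mathbb E_jZ_{j+1}\le\exp\Big(\lambda\rho_jX_j+\lambda^2\frac{1-\rho_j^2}2-\lambda^2\Big)\le Z_j^{\rho_j}\le\rho_jZ_j+1-\rho_j\le Z_j+\ln\frac1{\rho_j}.$$
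By Lemma 1 and $\Sigma_j\le j\Sigma_0$, the added terms satisfy
$$\sum_{i<j}\ln\frac1{\rho_i}=\sum_{i<j}\gamma_i+\frac12\ln\frac{\Sigma_j}{\Sigma_0}\le\Lambda+\frac12\ln R.$$
Also $\mathbb EZ_1\le1$, because $X_1$ is at most the standard normal variable $(w_1-\bar w_0)/\sqrt{\Sigma_0}$. As $H\ge\ln R$, it follows that
$$\mathbb EZ_j\le1+\Lambda+\tfrac12\ln R\le\tfrac32\Lambda.$$

If $p_j-m_j>c\sqrt{\Sigma_j}$, then $p_j>0$, so $p_j=y_j$ and $Z_j>e^{c^2/4}$. By Markov's inequality, this has probability at most $\frac32\Lambda e^{-c^2/4}$. The same argument applied to $1-w_j$, $1-p_j$, $1-z_j$ and $1-m_j$ bounds the other tail. ∎

## Appendix C. Proof for Lemma 3

Following [6], run the cascades for $p_r$ and $p'$ with the same uniform variables. Every edge that is live under $p_r$ is live under $p'$, which proves the first inequality.

Suppose that $v$ is influenced only under $p'$. Take a simple path from $S$ to $v$ that is live under $p'$ and meets $S$ only at its start. Let $e$ be its first edge that is not live under $p_r$. Then $e$ is relevant to $v$, it is triggered under $p_r$, and $p_{e,r}<u_{e,r}\le p'_e$.

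For a fixed $e$, the last two events are independent by (1), so they occur together with probability $P_{e,r}(S)(p'_e-p_{e,r})$. Summing over all $v$ and all edges relevant to $v$ proves the second inequality. ∎

## Appendix D. Proof for Corollary 1

**(a)** As in Step 4, we may assume $C\ge1$. Then $|V|\ge2$ and $c^2\ge4\ln4>5.5$. Put $D=\frac{cC}\beta\sqrt{|E|RH}$. The claim is $\mathbb E(B)\le\sqrt{12}\,D$.

Suppose first that $R\le12c^2H$. Every influenced node outside $S$ has a triggered relevant edge, so
$$I_r(S,p_r)-K\le\sum_eN_{e,r}(S)P_{e,r}(S)\le C(w)\sqrt{|E|}.$$
Every spread is at least $K$. Hence $\mathbb E(B)\le RC\sqrt{|E|}\le\sqrt{12}\,D$.

Otherwise $R>66H\ge66$. Using $H\ge\ln R+\frac12$ twice gives $R>300$ and then $H>6$, so $\Lambda\le2.5H$. Moreover, $D\ge c\sqrt{RH}>\sqrt{12}\,c^2H>19H$. The two terms of (4) are therefore at most $3.24D$ and $0.2D$, and $3.44<\sqrt{12}$.

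**(b)** Take $a=3/2$ in Appendix A. The right side of (7) is then at most $1+6\sqrt R$. In a triggered trial, $h_{j+1}-h_j\le2\sqrt{n_j}$, because $(n+1)^3\le n(n+2)^2$ for $n\ge1$. With $t=n_j\gamma_j$, inequality (8) gives
$$d_j\ge\frac{t^2-2t}{\sqrt{n_j}}\ge\frac{\sqrt t-3}{\sqrt{n_j}}=\sqrt{\gamma_j}-\frac3{\sqrt{n_j}}.$$
The middle step follows from $\sqrt t\le(1+t)/2\le t^2-2t+3$. Summing over the triggered trials yields $\sum_j\sqrt{\gamma_j}\le13\sqrt R$.

Insert this bound and $N_{e,r}(S^r)\le|V|$ into (5), and add the bound on $L_2$. ∎
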